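# Lower bounds for the B-derivative of an event-selected flow with linearly dependent event surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trajectory of an event-selected vector field meets $n$ surfaces of discontinuity at once, the Bouligand (B-)derivative of the flow is piecewise linear. Council, Revzen and Burden represent it by a triangulation with $2^n$ vertices, assuming that the surface normals are linearly independent. We determine the worst-case size of such representations when the surfaces are only pairwise non-tangent and their normals have rank $r$. For $r\ge4$, the number of linear pieces is $\Theta(r)^n$ and the number of vertices is $\Theta(\min\{r,n-r+2\})^n$. A single linear dependency raises the vertex count to $\Theta(3^n)$, and $r=\lfloor n/2\rfloor$ raises it to $n^{n-o(n)}$. Both counts equal $n(n-1)$ in rank three, and both are exponential in $\mathbb R^4$. The same threshold governs computation. For piecewise-constant fields with explicit rational data, differentiability of the flow through the intersection is decidable in polynomial time in rank at most three, and is coNP-complete in $\mathbb R^4$.

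**Key words.** nonsmooth dynamical system, Bouligand derivative, saltation matrix, hyperplane arrangement, computational complexity

## 1. Introduction

To linearize a flow across a surface of discontinuity, one multiplies by a saltation matrix. If several surfaces are crossed simultaneously, the matrix depends on the order in which the perturbed trajectory meets them. For the *event-selected* vector fields of [6], which cross every surface in a fixed direction, these matrices fit together into a continuous piecewise-linear map, the B-derivative. Questions about sensitivity, contraction and smoothness concern all directions at once, so they call for a description of the whole map.

Council, Revzen and Burden [7] give such a description. Although there can be $n!$ matrices, they encode all of them in a triangulation with $2^n$ vertices. They also evaluate the map on any one vector in polynomial time. Their triangulation assumes linearly independent normals, and they motivate this by discarding mutually tangent surfaces. That step only makes the normals *pairwise* independent. Dependencies remain whenever there are more surfaces than dimensions.

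We make two contributions.

1. We find the worst-case numbers of matrices and vertices for every rank, up to a constant in the base of the exponential. The count in [7] is optimal for independent normals, and no exponential bound holds in general.
2. We show that in dimension four it is NP-hard to distinguish a B-derivative equal to the identity from one with an exponentially large saltation matrix. This limitation does not depend on the choice of representation.

The theorems and the main example come first, in Sections 2 and 3. Section 4 collects background, and Sections 5 and 6 contain the proofs.

Saltation matrices go back to [1], and to [9] for intersecting surfaces. Revzen and Burden [13] treat dependent normals by embedding the system in a larger space where they become independent. Our first theorem measures the cost of returning to the original state space. For a *constant* field, the crossing orders are the sweeps of a point configuration, of which there are polynomially many in fixed rank [8, 12, 15]. Our upper bound also counts arbitrary monotone paths through an arrangement, for which Knuth [10] gave an exponential bound in the planar case. The halving argument we use for it is elementary and may be folklore.

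Reachability is known to be hard for piecewise-constant fields and piecewise-affine maps [2, 4]. Our reduction has a different task: a single passage through $n$ surfaces must act as the identity at *every* point when a formula is unsatisfiable. We borrow the coding of bits by a baker's map from Moore [11], and the use of commutators as conjunctions from Barrington [3]. Birget [5] proved a related coNP-completeness theorem for a group of homeomorphisms of the Cantor set. We know of no earlier lower bounds for the B-derivative in terms of rank.

## 2. Results

### 2.1. The map $B$

Write $[n]=\{1,\dots,n\}$, with $n\ge2$. A *system* consists of a matrix $\eta\in\mathbb R^{n\times d}$ with pairwise linearly independent rows $\eta_j$, and vectors $\Gamma(b)\in\mathbb R^d$ for $b\subset[n]$, such that
$$\eta_j\Gamma(b)>0\qquad\text{for all } j \text{ and } b.$$
Its *rank* is $r=\operatorname{rank}\eta$. It defines the piecewise-constant event-selected field
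$$F(x)=\Gamma(\{j:\eta_jx\ge0\}).$$
Only sets $b$ that label open regions of the arrangement of hyperplanes $H_j=\ker\eta_j$ occur in this formula.

Each $\eta_j$ increases strictly along trajectories. A trajectory is therefore a polygonal line that crosses each $H_j$ once, and any of its points determines it in both time directions. For $x\in\mathbb R^d$, define the trajectory $\gamma_x$ and the vector $B(x)$ by
$$\gamma_x(s)=x+s\Gamma(\emptyset)\quad(s\ll0),\qquad \gamma_x(s)=B(x)+s\Gamma([n])\quad(s\gg0).$$

The map $B$ is the B-derivative of the time-one flow of $F$ at $-\Gamma(\emptyset)/2$. The flow is differentiable there exactly when $B$ is linear. For a general event-selected field, one takes $\eta$ and $\Gamma$ to be the normals and the limits of the field at the crossing point. The B-derivative is then $B$ composed with invertible linear maps on both sides [6, Sec. 7.1], [7, Sec. 2.3].

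### 2.2. The size of a representation

A *saltation matrix* is a matrix that agrees with $B$ on a nonempty open set. Let $P(B)$ be the number of these matrices.

Put $L=\ker\eta+\mathbb R\,\Gamma(\emptyset)$. Let $V(B)$ be the least size of a set $Z$ of *vertices* such that $\mathbb R^d$ is covered by cones $L+\operatorname{cone}Z'$, with $Z'\subset Z$, on each of which $B$ is linear. The triangulation in [7, Sec. 5] has this form. Two of its $2^n$ vertices lie in $L$, so it gives $V(B)\le2^n-2$ when $r=n$.

Let $P(n,r)$ and $V(n,r)$ be the maxima over systems with $n$ surfaces and rank $r$. Set
$$q=n-r+2,\qquad w=\min\{r,q\},$$
and write $\mathrm{Fib}_k$ for the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Theorem 2.1.**

(a) For $n\ge3$, $\;P(n,3)=V(n,3)=n(n-1)$.

(b) For $4\le r\le n$,
$$\max\{(r/19)^n,\ \mathrm{Fib}_{n+1}\}\le P(n,r)\le(12r)^n,$$
$$\max\{(w/101)^n,\ \mathrm{Fib}_{q+1}\}\le V(n,r)\le(24w)^n.$$

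(c) For $4\le r\le n$, we have $c_q\,q^n\le V(n,r)\le q^n$, where $c_q>0$ depends only on $q$. Also $V(n,n)=2^n-2$.

All the lower bounds hold with $d=r$. Uniformly over $4\le r\le n$,
$$\log P(n,r)=\Theta(n\log r),\qquad \log V(n,r)=\Theta(n\log w).$$

### 2.3. Deciding properties of $B$

A *rational system* is given by $\eta$ and the list of pairs $(b,\Gamma(b))$ for the open regions, with rational entries written in binary. In fixed rank, this list has polynomially many members. Lipschitz constants in the next theorem refer to the Euclidean norm.

**Theorem 2.2.**

(a) For rational systems of rank at most three, all saltation matrices can be listed in polynomial time.

(b) For rational systems with $d=r=4$, it is NP-hard to distinguish the following cases:

- $B$ is the identity;
- $B$ is the identity on a half-space, but some saltation matrix has an entry of absolute value at least $2^{n/42}$.

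(c) For rational systems with $d=r=4$, deciding whether $B$ is linear is coNP-complete. So is deciding whether $B$ is $1$-Lipschitz.

## 3. Examples

### 3.1. Redundant contacts

Consider a rigid body with four feet at the corners of a rectangle, landing on a flat floor. The heights of the feet, in cyclic order, satisfy $h_1-h_2+h_3-h_4=0$. No two contact surfaces are tangent, yet $n=4$ and $r=3$. More generally, the normals to the contact constraints of one rigid body have rank at most six, however many contacts there are.

### 3.2. Staircase fields

The lower bounds in Theorem 2.1(b) and (c) come from one family of fields. Let $m=r-1$, and use coordinates $x_0,\dots,x_m$ on $\mathbb R^r$, with basis vectors $e_0,\dots,e_m$. For $j=km+i\in[n]$ with $i\in[m]$, set
$$\eta_jx=x_i-kx_0. \tag{3.1}$$
These $n\ge r$ rows are pairwise independent and have rank $r$. In the slice $x_0=1$, the hyperplanes form a rectangular grid.

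Choose any *coloring* $\chi$ of the subsets of $[n]$ by integers, and put
$$\Gamma(b)=e_i+\frac{e_1+\dots+e_m}{4m},\qquad\text{where } i\in[m],\ \ i\equiv\chi(b)\pmod m. \tag{3.2}$$
In each cell, the field points mainly along the axis named by its color.

For instance, take $r=4$ and $\chi(b)=|b|-1$. The field has only three values, proportional to $(0,13,1,1)$, $(0,1,13,1)$ and $(0,1,1,13)$. We show in Section 5.3 that its trajectories realize every order obtained from $1,\dots,n$ by disjoint swaps of neighbors. There are $\mathrm{Fib}_{n+1}$ such orders, and an arbitrarily small change of speeds makes their saltation matrices distinct.

## 4. Background

### 4.1. Crossing orders

The following description is a form of the saltation formulas in [6, 7]. We prove it because we need it without a rank assumption.

Let $\tau_j(x)$ be the time at which $\gamma_x$ meets $H_j$. For $\sigma\in S_n$, put
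$$\Sigma_\sigma=\{x:\tau_{\sigma(1)}(x)\le\dots\le\tau_{\sigma(n)}(x)\},\qquad b_k^\sigma=\{\sigma(1),\dots,\sigma(k)\}.$$
Call $x$ *tie-free* if its crossing times are distinct. Call $\sigma$ *realized* if $\Sigma_\sigma$ contains a tie-free point.

Define $z_b\in\mathbb R^n$ by $(z_b)_j=\eta_j\Gamma(b)$ for $j\notin b$, and $(z_b)_j=0$ for $j\in b$. The vectors $z_{b_k^\sigma}$, $0\le k<n$, form a triangular basis. Hence the identity
$$-\eta x=\sum_{k=0}^{n-1}t_k^\sigma(x)\,z_{b_k^\sigma} \tag{4.1}$$
defines linear functionals $t_k^\sigma$ on $\mathbb R^d$.

**Lemma 4.1.** The functionals $t_1^\sigma,\dots,t_{n-1}^\sigma$ are nonzero, and $\Sigma_\sigma$ is the set where they are all nonnegative. On $\Sigma_\sigma$ we have $t_k^\sigma=\tau_{\sigma(k+1)}-\tau_{\sigma(k)}$ for $k\ge1$, and $B$ agrees with
$$M_\sigma=I+\sum_{k=0}^{n-1}\big(\Gamma(b_k^\sigma)-\Gamma([n])\big)\,t_k^\sigma. \tag{4.2}$$

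*Proof.* Put $p_i=x+\sum_{k<i}t_k\Gamma(b_k^\sigma)$. Row $\sigma(i)$ of (4.1) says that $p_i\in H_{\sigma(i)}$. For $x\in\Sigma_\sigma$, these equations are solved by $t_0=\tau_{\sigma(1)}$ and the successive differences of the crossing times.

Conversely, suppose that $t_1,\dots,t_{n-1}\ge0$. Consider the polygonal line with corners $p_i$ and velocities $\Gamma(b_0^\sigma),\dots,\Gamma(b_n^\sigma)$. Along it, $\eta_{\sigma(i)}$ increases strictly and vanishes at $p_i$. This line is therefore $\gamma_x$, and (4.2) follows.

Finally, fix $1\le k<n$ and choose $p_k\in H_{\sigma(k)}\setminus H_{\sigma(k+1)}$. For $i=k-1,\dots,1$, project $p_{i+1}$ along $\Gamma(b_i^\sigma)$ to a point $p_i\in H_{\sigma(i)}$. Then $t_k^\sigma(p_1)\ne0$. ∎

Consequently $B$ is continuous and the tie-free points are dense. The realized cones cover $\mathbb R^d$, and their interiors partition the tie-free points.

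### 4.2. Rays

The common kernel of $t_1^\sigma,\dots,t_{n-1}^\sigma$ is $L$. These functionals identify $\mathbb R^d/L$ with the $(r-1)$-dimensional space
$$T_\sigma=\Big\{t\in\mathbb R^{n-1}:\ \sum_{k=1}^{n-1}t_kz_{b_k^\sigma}\in\operatorname{im}\eta\Big\},$$
and they identify $\Sigma_\sigma/L$ with its nonnegative part. A *ray* is an extreme ray of some $\Sigma_\sigma/L$.

Call a chain $C$ of nonempty proper subsets of $[n]$ *extreme* if the solutions $(t_b)_{b\in C}$ of
$$\sum_{b\in C}t_bz_b\in\operatorname{im}\eta \tag{4.3}$$
form a line spanned by a strictly positive vector.

**Lemma 4.2.** Rays correspond bijectively to extreme chains. A ray is extreme in every $\Sigma_\sigma/L$ that contains it. An extreme chain has at most $q-1$ members.

*Proof.* A nonzero vector in the nonnegative part of a subspace is extreme exactly when the vectors of the subspace supported within its support form a line. For $x\in\Sigma_\sigma$, that support is the chain of nonempty proper sets $b$ in whose regions $\gamma_x$ spends positive time. Neither this chain nor condition (4.3) depends on $\sigma$. By (4.1), the times spent determine $x$ modulo $L$. This proves the first two claims. The last holds because $T_\sigma$ has codimension $n-r=q-2$. ∎

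### 4.3. Two counting facts

If $k\ge r$, then $k$ hyperplanes whose normals have rank at most $r$ cut out at most $\sum_{i\le r}\binom ki\le(\mathrm ek/r)^r$ open regions.

Let $N(\ell,a)$ count the permutations of $[\ell]$ that move no element by more than $a$. Then
$$N(\ell,1)=\mathrm{Fib}_{\ell+1},\qquad N(\ell,a)\ge(k/\mathrm e^2)^\ell\quad\text{for integers }1\le k\le\min\{\ell,a+1\}. \tag{4.4}$$
For the inequality, permute within $\lceil\ell/k\rceil$ consecutive runs of length at most $k$, and use $p!\ge k^p\mathrm e^{-k}$ and $k\lceil\ell/k\rceil\le2\ell$.

## 5. Representation

We first reduce Theorem 2.1 to counting realized orders and rays. We then bound these counts from above and below, and finish with rank three.

### 5.1. From crossing orders to linear pieces

**Lemma 5.1.** $P(B)$ is at most the number of realized orders, and $V(B)$ is at most the number of rays. Both become equalities after multiplying the vectors $\Gamma(b)$ by suitable scalars arbitrarily close to $1$. This leaves the cones $\Sigma_\sigma$ unchanged.

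*Proof.* The inequalities follow by using the realized cones as the cover.

For each nonempty proper $b$, replace $\Gamma(b)$ by $\Gamma(b)/\kappa_b$, with $\kappa_b>0$. This multiplies $t_k^\sigma$ by $\kappa_{b_k^\sigma}$ for $k\ge1$, so it preserves the cones. In terms of the original data, the new matrices are
$$M_\sigma-\Gamma([n])\sum_{k=1}^{n-1}(\kappa_{b_k^\sigma}-1)\,t_k^\sigma.$$
If $\sigma\ne\sigma'$, some $b_k^\sigma$ is absent from the chain of $\sigma'$. Since $t_k^\sigma\ne0$, the difference of the two matrices is a nonconstant affine function of $\kappa$. For generic $\kappa$, all the matrices are therefore distinct, which proves equality for $P$.

For such $\kappa$, take any cover as in the definition of $V$. Its full-dimensional cones still cover $\mathbb R^d$. The interior of each meets the interior of only one $\Sigma_\sigma$, because the matrices are distinct. By density of the tie-free points, the cone lies in that $\Sigma_\sigma$.

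Each realized $\Sigma_\sigma$ is thus a union of cones of the cover, and is generated by $L$ and the vertices it contains. Every extreme ray of $\Sigma_\sigma/L$ must be spanned by a vertex. By Lemma 4.2, this accounts for all rays. ∎

### 5.2. Upper bounds

**Lemma 5.2.** A system has at most $(12r)^n$ realized orders and at most $\min\{q^n,(24r)^n\}$ rays.

*Proof.* Let $p(k)$ be the largest number of orders induced by the realized orders on a $k$-element set $J\subset[n]$. Put $k'=\lfloor k/2\rfloor$ and $k''=\lceil k/2\rceil$. The set of the first $k'$ elements of $J$ to be crossed labels a region of the arrangement $\{H_j\}_{j\in J}$. Hence
$$p(k)\le(\mathrm ek/r)^r\,p(k')\,p(k'')\qquad(k\ge2r).$$

Set $g(k)=(12k/r)^rp(k)$. Since $\mathrm ek^2\le12k'k''$ for $k\ge4$, we obtain $g(k)\le g(k')g(k'')$ for $k\ge2r$. For $r\le k<2r$, we have $p(k)\le k!\le r^k$ and $(12k/r)^r\le12^k$. Induction gives $g(k)\le(12r)^k$ for all $k\ge r$.

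By Lemma 4.2, each realized cone has at most $2^{n-1}$ rays, which gives the bound $(24r)^n$. An extreme chain also determines an ordered partition of $[n]$ into at most $q$ blocks, and there are at most $q^n$ of those. ∎

This proves the upper bounds in Theorem 2.1(b) and (c). If $r=n$, condition (4.3) is vacuous, so the extreme chains are exactly the chains with one member. Hence $V(n,n)=2^n-2$.

### 5.3. Lower bounds

We use the staircase fields (3.1)–(3.2), with $r\ge4$. Note that $n=m+q-1$. Call a chain $b_1\subsetneq\dots\subsetneq b_{q-1}$ *admissible* if
$$s\in b_s\quad\text{and}\quad s+m\notin b_s\qquad\text{for all }s\in[q-1].$$
In the slice $x_0=1$, the region $b_s$ then lies between the consecutive parallel grid planes $H_s$ and $H_{s+m}$. Giving it color $s$ lets the trajectory cover most of the distance between those planes while it is in that region.

**Lemma 5.3.** Suppose that an admissible chain satisfies $\chi(b_s)=s$ for all $s$. Then it is extreme, and every $\sigma$ whose chain $(b_k^\sigma)_k$ contains it is realized.

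*Proof.* By (3.1), $y\in\operatorname{im}\eta$ exactly when $y_{s+m}-y_s$ is independent of $s\in[q-1]$. Moreover, $\eta_{s+m}\Gamma(b)=\eta_s\Gamma(b)$. Thus (4.3) reads $At\in\mathbb R\mathbf 1$, where
$$A_{ss'}=\eta_s\Gamma(b_{s'})\,\big(\mathbf 1_{s\in b_{s'}}-\mathbf 1_{s+m\in b_{s'}}\big).$$

The factor in parentheses is $0$ or $1$, because $s+m\notin b_{s'}$ for $s'\le s$ and $s\in b_{s'}$ for $s'\ge s$. It equals $1$ when $s'=s$. It vanishes when $s'\ge s+m$, since then $s+m\in b_{s+m}\subset b_{s'}$. It also vanishes when $s'\le s-m$, since then $s\notin b_{s-m}\supset b_{s'}$.

By (3.2), it follows that $A=I+A'$, where each row of $A'$ has at most $2m-1$ nonzero entries, all equal to $1/(4m)$. Hence $\|A'\|_\infty<1/2$. So $A$ is invertible and
$$\|A^{-1}\mathbf 1-\mathbf 1\|_\infty\le\frac{\|A'\|_\infty}{1-\|A'\|_\infty}<1.$$
The solutions form the line through the positive vector $A^{-1}\mathbf 1$, so the chain is extreme.

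Given $\sigma$, assign a small time $\varepsilon>0$ to each remaining nonempty proper member of its chain. Condition (4.3) is then met by solving $At=\mathbf 1-\varepsilon v$ for a fixed vector $v$. For small $\varepsilon$, the solution stays positive. Thus $T_\sigma$ contains a strictly positive vector, and $\sigma$ is realized. ∎

*Proof of the lower bounds in Theorem 2.1(b) and (c).* By Lemma 5.1, it suffices to count realized orders and rays. Put $a=\lfloor(m-1)/2\rfloor$. Then $a\ge1$, $2a<m$, and $a+1=\lfloor r/2\rfloor\ge2r/5$.

**Orders.** Take $\chi(b)=|b|-a$, and suppose that $\sigma$ moves no element by more than $a$. Its first $s+a$ entries include $s$ and exclude $s+m$. So $b_s=b^\sigma_{s+a}$ is an admissible chain with the required colors. At least $N(n,a)$ orders are therefore realized. By (4.4), this number is at least $\mathrm{Fib}_{n+1}$ and at least $(2r/(5\mathrm e^2))^n\ge(r/19)^n$.

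**Admissible chains.** Through $b_s=f^{-1}([s])$, admissible chains correspond to surjections $f:[n]\to[q]$ satisfying
$$f(j)\in I_j:=\{j-m+1,\dots,j\}\cap[q].$$
With $u=\min\{m,q\}$, we have $|I_j|=\min\{j,u,n+1-j\}$. Therefore
$$\prod_{j=1}^n\frac{|I_j|}{u}\ge\Big(\frac{u!}{u^u}\Big)^2\ge\mathrm e^{-2u}.$$
Each factor is at most $1$, so every subproduct has the same lower bound.

Choose a permutation $\pi$ of $[q]$ that moves no element by more than $a$, and set $f(s+a)=\pi(s)$ for $s\in[q]$. These values lie in the required intervals and make $f$ surjective. Choose the other $m-1$ values freely within their intervals. This gives at least
$$N(q,a)\,u^{m-1}\mathrm e^{-2u} \tag{5.1}$$
admissible chains.

**Rays.** We need one coloring that works for many of these chains.

First, let $k=\min\{a+1,q\}$, so that $2w/5\le k\le u$. By (4.4) and $q+u\le n+1$, the number (5.1) is at least $k^n\mathrm e^{-2(n+1)}\ge(k/\mathrm e^3)^n$. There are fewer than $2^n$ possible lists $(|b_1|,\dots,|b_{q-1}|)$. Take the most frequent list, and give color $s$ to every set of size $|b_s|$. Lemma 5.3 yields at least $(k/(2\mathrm e^3))^n\ge(w/101)^n$ rays.

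Second, fix the $m-1$ free values of $f$ and vary only $\pi$. All the resulting chains have the same list of sizes. Coloring by size yields at least $N(q,a)\ge\mathrm{Fib}_{q+1}$ rays.

Third, suppose that $m\ge q$, so that (5.1) is at least $q^{n-q}\mathrm e^{-2q}$. Color all sets independently and uniformly from $[q-1]$. Each admissible chain receives the required colors with probability $(q-1)^{-(q-1)}$. Some coloring therefore yields at least $c_qq^n$ rays. If $m<q$, then $n<2q$, and the same bound holds after decreasing $c_q$.

**Logarithmic estimates.** The estimate for $P$ follows from (b), as does the estimate for $V$ when $w\ge101^2$. If $w<101^2$ and $q\ge n/2$, use $V\ge\mathrm{Fib}_{q+1}$. In the remaining case $q=w$ is bounded, and we use (c) together with $V\ge2$. ∎

### 5.4. Rank three

*Proof of Theorem 2.1(a).* Here $\mathbb R^d/L$ is a plane, so there are as many realized cones as rays. An extreme chain has at most $n-2$ members. The corresponding trajectory therefore passes through some $p\in H_i\cap H_j$ with $i\ne j$ and $p\notin\ker\eta$.

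Modulo $\ker\eta$ and positive scaling, each pair $\{i,j\}$ allows two choices of $p$. Each choice determines the ray, so there are at most $n(n-1)$ rays.

For equality, take $\eta_j=(1,2^j,4^j)$ and $\Gamma(b)=(1,0,0)$ for all $b$. Then $\tau_i(x)=\tau_j(x)$ exactly when $x_2+(2^i+2^j)x_3=0$. These $\binom n2$ distinct lines cut the plane into $n(n-1)$ sectors. Now apply Lemma 5.1. ∎

## 6. Computation

A long list of matrices does not by itself exclude a more economical way to answer questions about $B$. We now prove Theorem 2.2, starting with its algorithmic parts.

### 6.1. Listing and certifying saltation matrices

A prefix $\sigma(1),\dots,\sigma(k)$ determines $t_0^\sigma,\dots,t_{k-1}^\sigma$ and the point $p_k$ of Lemma 4.1 as linear functions of $x$. It extends to a realized order exactly when its initial sets label open regions and the strict inequalities
$$t_1^\sigma(x),\dots,t_{k-1}^\sigma(x)>0,\qquad \eta_jp_k<0\quad(j\notin b_k^\sigma)$$
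are feasible. Indeed, a nonempty open set contains a tie-free point. Feasibility can be tested by linear programming.

Extending prefixes one entry at a time lists all realized orders, and their matrices (4.2), in time polynomial in the input and output sizes. There are two realized orders in rank two, and at most $n(n-1)$ in rank three. This proves Theorem 2.2(a).

Two realized orders with different matrices certify that $B$ is nonlinear. The Lipschitz constant of $B$ is the largest norm of a saltation matrix. So a realized order for which $I-M_\sigma^\top M_\sigma$ is not positive semidefinite certifies that this constant exceeds $1$. Both problems in (c) are thus in coNP, and (c) will follow from (b).

### 6.2. Realizing planar maps

From now on, $\|\cdot\|$ is the maximum norm on $\mathbb R^2$ and $\xi_+=\max\{\xi,0\}$. We use an absolute integer constant $K\ge6$, chosen in Lemma 6.2. An *elementary map* has the form
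$$g(y)=y+f(y)_+\,u,\qquad f(y)=\min\{\ell_1(y),\ \ell_2(y),\ K-\|y\|\},$$
where $\|u\|\le1/2$ and $\ell_1,\ell_2$ are $1$-Lipschitz affine functions, all with rational coefficients.

Since $g$ differs from the identity by a $\frac12$-Lipschitz map, it is a homeomorphism. Both $g$ and $g^{-1}$ are $2$-Lipschitz, fix $\{f\le0\}$ pointwise, and move each point by at most $K\|u\|$.

**Lemma 6.1.** Let $G$ be given as a composition of $k\ge1$ elementary maps and their inverses. In polynomial time, one can construct a rational system with $d=r=4$ and $n\le7k$ such that, in coordinates $(x_0,y,\theta)\in\mathbb R\times\mathbb R^2\times\mathbb R$,
$$B(x_0,y,\theta)=\begin{cases}(x_0,\ x_0G(y/x_0),\ \theta),&x_0>0,\\ (x_0,y,\theta),&x_0\le0.\end{cases}$$

*Proof.* In $(y,\theta)$-space, use the velocity $(u,1)$ inside the polytope $\{-f(y)<\theta<0\}$, and $(0,1)$ outside it. A trajectory arriving from below with $f(y)>0$ enters at height $-f(y)$. It stays inside until $\theta=0$, because $f(y+su)\ge f(y)-s/2$. Its horizontal position therefore changes from $y$ to $g(y)$. By reflection and time reversal, the polytope $\{0<\theta<f(y)\}$ with velocity $(-u,1)$ produces $g^{-1}$.

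Translate the polytope of the $i$th factor to be applied upward by $2Ki$. The polytopes are then disjoint, and passage through the whole stack produces $G$.

Place the stack in the slice $x_0=1$ and take cones from the origin. Give all velocities zero $x_0$-component, and use the unit velocity in the $\theta$ direction outside the cones. Each cone is cut out by at most seven homogenized inequalities. No separate inequality $x_0>0$ is needed, since they imply $|y_1|<Kx_0$.

Take their hyperplanes as the $H_j$, normalize the coefficient of $\theta$ to $1$, and discard repetitions. The normals are pairwise independent. They have rank four because of the base facet and the four facets coming from $K-\|y\|$. The product of any normal with any velocity is at least $1/2$. The field is constant on each open region, and the regions can be listed in polynomial time by linear programming. Finally, $\dot\theta=1$ everywhere, so $B$ preserves $\theta$. ∎

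For $\nu=\pm1$, let $R_\nu=\{y:0.6\le\nu y_1\le1.4,\ |y_2|\le0.4\}$.

**Lemma 6.2.** For a sufficiently large absolute constant $K$, there is a fixed composition $h$ of elementary maps such that
$$h(y)=\big(4(y_1-\nu),\ (y_2+\nu)/4\big)\qquad(y\in R_\nu,\ \nu=\pm1).$$

*Proof.* The function $\psi(\xi)=2(\xi+\frac12)_+-2(\xi-\frac12)_+-1$ equals $\nu$ when $\nu\xi\ge\frac12$. First add $\psi(y_1)$ to $y_2$. Next subtract $\psi(y_2)$ from $y_1$. Then apply $\operatorname{diag}(4,\frac14)$. This has the required effect on $R_\nu$.

The last matrix is a product of rational linear shears, and $\xi=\xi_+-(-\xi)_+$. So the whole map is a product of shears $y\mapsto y+\ell(y)_+u$, where $u$ lies along one axis and $\ell$ is a $1$-Lipschitz affine function of the other coordinate. Splitting each shear into equal steps ensures $\|u\|\le1/2$. For large $K$, the cutoff $K-\|y\|$ has no effect on the finitely many intermediate images of $R_{\pm1}$. ∎

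Fix an integer Lipschitz constant $\Lambda$ for both $h$ and $h^{-1}$.

### 6.3. The reduction

*Proof of Theorem 2.2(b).* Take a 3-CNF formula with variables indexed by $0\le i<v$ and clauses indexed by $1\le c\le\mu$. By repeating clauses, assume that $\mu\ge2$ is a power of two. Truth values are signs, and the literal $\lambda=(i,\nu)$ asserts that variable $i$ has value $\nu$.

**Construction.** For small $\alpha>0$, define elementary maps by
$$\begin{aligned}X_{\nu,\alpha}&:\quad \ell_1=(y_2+1)/20,\quad \ell_2=\nu y_1-\tfrac12,\quad u=(20\alpha,0);\\ Y_{\nu,\alpha}&:\quad \ell_1=\ell_2=\nu y_1-\tfrac12,\quad u=(0,\nu\alpha).\end{aligned}$$
Both fix $\{\nu y_1\le\frac12\}$ pointwise. On $R_\nu$ they are affine, with respective linear parts
$$E(\alpha)=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix},\qquad D(\alpha)=\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}.$$

For each literal $\lambda=(i,\nu)$, define two *letters*
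$$X_\lambda=h^{-i}X_{\nu,\,16^i\delta}\,h^i,\qquad Y_\lambda=h^{-i}Y_{\nu,\,16^{-i}\delta}\,h^i,$$
where $\delta$ is chosen below. For clause $c$, put
$$G_c=\prod_{\lambda\text{ in clause }c}Y_\lambda^{c}X_\lambda Y_\lambda^{-c}.$$
Let $G$ be the iterated commutator of $G_1,\dots,G_\mu$ along a complete binary tree. As a word in the letters and their inverses, it has length at most $W=3\mu^2(2\mu+1)$.

Each letter and its inverse move points by at most $\omega=20K(16\Lambda)^v\delta$. Choose $\delta$ to be a power of $1/2$, of polynomial bit length, with
$$\delta\le2^{-W-1},\qquad \Lambda^v(W+1)\omega<1/15. \tag{6.1}$$
This also ensures $\|u\|\le1/2$ in all the maps above.

Let $U(y)$ be the closed ball of radius $(W+1)\omega$ about $y$. When $G$ is evaluated letter by letter at a point within $\omega$ of $y$, all intermediate points lie in $U(y)$. By (6.1), $h^i(U(y))$ lies within distance $1/15$ of $h^i(y)$ for every $i<v$.

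**Unsatisfiable formulas.** Fix any $y\in\mathbb R^2$. Assign to variable $i$ the sign of the first coordinate of $h^i(y)$, choosing either sign if that coordinate is zero. The letters of every false literal then fix $U(y)$ pointwise. Deleting them from the word does not change $G(y)$.

Some clause has only false literals, so its word becomes empty. The iterated commutator then cancels completely, and $G(y)=y$. Hence $G$ is the identity.

**Satisfiable formulas.** Let $(\nu_i)$ be a satisfying assignment, and put
$$p=\Big(\sum_{i<v}\nu_i4^{-i},\ 0\Big).$$
By induction using Lemma 6.2, for $i<v$ the first coordinate of $h^i(p)$ is $\sum_{l=i}^{v-1}\nu_l4^{i-l}$. This lies within $1/3$ of $\nu_i$. The second coordinate has absolute value at most $1/3$.

It follows that $h^i(U(p))\subset R_{\nu_i}$ for all $i<v$. Thus $h^i$ is affine on $U(p)$, with linear part $\operatorname{diag}(4^i,4^{-i})$.

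The letters of false literals fix $U(p)$ pointwise. For a true literal, on steps that begin and end in $U(p)$, the letters $X_\lambda$ and $Y_\lambda$ agree with affine maps whose linear parts are $E=E(\delta)$ and $D=D(\delta)$. The corresponding statement holds for their inverses.

So $G$ is affine near $p$. Its linear part $\Omega(\delta)$ is the iterated commutator of the matrices
$$D^cE^{k_c}D^{-c},\qquad 1\le c\le\mu,$$
where $k_c\ge1$ is the number of true literals in clause $c$.

In the free group on symbols $E$ and $D$, these $\mu$ elements freely generate a subgroup. Their iterated commutator is therefore nontrivial. It lies in the commutator subgroup, so it is not a power of $D$ and does not commute with $D$.

Sanov's theorem [14] states that $E(2)$ and $D(2)$ freely generate a free group. Every lower triangular matrix in $SL_2(\mathbb Z)$ commutes with $D(2)$, so $\Omega_{12}(2)\ne0$.

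Thus $\Omega_{12}$ is a nonzero integer polynomial of degree at most $W$. The absolute values of its coefficients sum to at most $2^W$. By (6.1), its lowest-order term dominates, and
$$|\Omega_{12}(\delta)|\ge\delta^W/2.$$

**Amplification.** Let $J$ be the elementary map with $\ell_1=\ell_2=y_2+2$ and $u=(0,-\frac12)$. On the square $(-2,2)^2$ it equals $(y_1,\ y_2/2-1)$, and it maps this square into itself.

Choose a polynomially bounded integer $T$ that is at least the number of elementary factors of $G$ and satisfies $2^{T/2}\ge2\delta^{-W}$. Apply Lemma 6.1 to $G'=J^TGJ^{-T}$. The resulting system has $n\le21T$ surfaces, and $B$ is the identity on $\{x_0\le0\}$.

If the formula is unsatisfiable, $B$ is the identity everywhere. If it is satisfiable, both $p$ and $G(p)$ lie in $R_{\nu_0}\subset(-2,2)^2$. Then $G'$ is affine near $J^T(p)$, with linear part
$$\operatorname{diag}(1,2^{-T})\;\Omega(\delta)\;\operatorname{diag}(1,2^T).$$
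This is a block of a saltation matrix of $B$. Its upper right entry has absolute value at least $2^T\delta^W/2\ge2^{T/2}\ge2^{n/42}$. ∎

## 7. Conclusion

The saving from $n!$ matrices to $2^n$ vertices in [7] is optimal, and it depends on independence of the normals. With a fixed number of dependencies, each one adds one to the base of the worst-case vertex count. With about $n/2$ dependencies, that count is again $n^{n-o(n)}$. Evaluating $B$ in one direction remains easy in every rank, but checking that all directions give the same matrix is coNP-complete in dimension four.

We have not optimized the constants in Theorem 2.1(b), and the exact exponential growth rate in fixed rank remains open. Our extremal fields are not derived from mechanical models, so better bounds may hold for particular contact laws.
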